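# LOSS OF BACKWARD UNIQUENESS FOR QUASILINEAR MAXWELL EQUATIONS OF PARABOLIC TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasilinear eddy current equation is considered in a bounded domain with connected $C^{1,1}$ boundary. The material law is homogeneous, isotropic, strongly monotone and Lipschitz, with a locally Lipschitz derivative. It is shown that the current and the final state always determine the initial state if and only if this law is linear. For every nonlinear law, there are two different states that are driven exactly to zero by one and the same current. This current is arbitrarily small in $C([0,T];L^2)$, and its support shrinks to a prescribed point. Likewise, along a suitable control, an adjoint state with nonzero terminal value vanishes on a whole time interval.

## 1. Introduction.

We study the vector potential formulation of the eddy current model,

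$$
\begin{cases}
\sigma\,\partial_t y+\operatorname{curl}\big(\nu(|\operatorname{curl}y|)\operatorname{curl}y\big)=f&\text{in }\Omega\times(0,T),\\
y\times n=0&\text{on }\partial\Omega\times(0,T),\\
y(0)=y_0&\text{in }\Omega,
\end{cases}\tag{1.1}
$$

with constant conductivity $\sigma>0$ and divergence free data. Nicaise and Tröltzsch [17] proved well-posedness and derived optimality conditions for its control. For the constraint $\|f(t)\|\le r$ without Tikhonov term, they obtain $\bar f(t)=-r\varphi(t)/\|\varphi(t)\|$ at those times where the adjoint state $\varphi$ is not zero. This proviso raises two questions. Can an adjoint state die out in finite time? And can two different magnetic fields, exposed to the same current, become exactly equal?

For constant $\nu$, neither can happen. We prove that both happen for **every** nonconstant $\nu$, however weak the nonlinearity. We need that $\nu$ is independent of $x$, that the material law has a locally Lipschitz derivative, and that $\partial\Omega$ is connected and $C^{1,1}$ (Assumption 2.1). In Theorem 3.5, two states merge at an arbitrarily small time $T_*$ under a current with

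$$\|f(t)\|_{L^2}\le T_*-t,\qquad \operatorname{supp}f(t)\subset B(x_0,T_*-t),$$

where $x_0\in\Omega$ is arbitrary. Theorem 4.1 is the counterpart for the adjoint equation. The currents are not claimed to be pointwise bounded or optimal.

Backward uniqueness holds for symmetric parabolic equations with coefficients that are Lipschitz in time [12]; see [6] for Osgood conditions. The closest earlier results are the counterexamples of Miller [14] and Mandache [13]. They concern linear equations on a torus, whose coefficient matrix is designed freely and oscillates throughout the domain. Superexponential decay in infinite time is constructed in [8], [9], [10].

Our setting is more rigid. The domain and the autonomous nonlinear law are given, and the coefficient of the linearized equation can be influenced only through the field. In our examples this coefficient is constant outside a shrinking ball, and it fails to be locally Lipschitz at just one point of space-time.

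The proof starts from a compactly supported field whose linearized period map has an eigenvalue outside $[0,1]$. We repeat this field infinitely often, on slowly decreasing scales, so that the periods have a finite sum. The corresponding mode follows the change of scale up to exponentially small errors. These errors are removed by a feedback, which is realized by tiny magnetized inclusions.

Several ideas are borrowed. The mode uses the resonance mechanism of von Neumann and Wigner [18], and reading a symmetric coefficient off a rotating solution is in the spirit of Mooney [15]. The exponential accuracy comes from Neishtadt's iteration [16]. The feedback follows Lebeau and Robbiano [11], and the inclusions are described by polarization tensors [2].

## 2. The linearized Maxwell evolution system.

**Assumption 2.1.** $\Omega\subset\mathbb R^3$ is a bounded domain with connected $C^{1,1}$ boundary. The map $\mathcal F(s)=\nu(|s|)s$ is of class $C^1$ on $\mathbb R^3$, its Jacobian $\mathcal F'$ is locally Lipschitz, and $\underline\nu I\le\mathcal F'\le\overline\nu I$ with $\underline\nu>0$.

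The bounds on the symmetric matrix $\mathcal F'$ follow from the hypotheses of [17]. We write $\mathcal H(D)$ for the divergence free fields in $L^2(D)^3$, and set $V(D)=\mathcal H(D)\cap H_0(\operatorname{curl},D)$ and $\mathcal H=\mathcal H(\Omega)$. Further, $\|\cdot\|$ is the spatial $L^2$ norm, $B_R=B(0,R)$, and $A$ is the self-adjoint operator $\operatorname{curl}\operatorname{curl}$ in $\mathcal H(D)$ with form domain $V(D)$.

By monotonicity, (1.1) has a unique weak solution for $y_0\in\mathcal H$ and $f\in L^2(0,T;\mathcal H)$, cf. [17, Thm. 2.11]. The distance between two solutions with the same $f$ is nonincreasing. After a translation and a rescaling of $t$ and $f$, we assume in all proofs that

$$\sigma=1,\qquad \mathcal F'(0)=I,\qquad x_0=0.$$

A *coefficient* is a measurable symmetric matrix field with $\frac12\underline\nu I\le a\le2\overline\nu I$. The equation

$$\partial_tz+\operatorname{curl}(a\operatorname{curl}z)=g+\operatorname{curl}m\quad\text{in }D\times(0,T_0)\tag{2.1}$$

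is understood in $L^2(D)^3$ with form domain $H_0(\operatorname{curl},D)$. Uniformly in $D$,

$$\sup_t\|z(t)\|+\|\operatorname{curl}z\|_{L^2}\lesssim\|z(0)\|+\|g\|_{L^2}+\|m\|_{L^2}.\tag{2.2}$$

For $g=m=0$ we set $U_a^Dz(0)=z(T_0)$. This contraction leaves $\mathcal H(D)$ invariant and is the identity on its orthogonal complement in $L^2(D)^3$. We extend it by zero to $L^2(\mathbb R^3)^3$. Wherever $a=I$, the field $\operatorname{curl}z$ solves the heat equation.

**Lemma 2.2.** *Let $a_n,a$ be coefficients that equal $I$ for $|x|>R$. Assume one of the following.*

*(i) $a_n\to a$ a.e., and every ball lies in $D_n$ for large $n$.*

*(ii) $D_n=\mathbb R^3$, $a$ is the mean of coefficients $a^1,\dots,a^J$, and $a_n=a^i$ whenever $\lfloor nt\rfloor\equiv i$ mod $J$.*

*Then $U_n=U^{D_n}_{a_n}$ converges strongly to $U=U_a^{\mathbb R^3}$, and the curls of the corresponding solutions converge in $L^2$. The spectrum of $U$ outside $[0,1]$ consists of isolated eigenvalues of finite multiplicity.*

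*If $\Gamma$ avoids these eigenvalues and bounds finitely many disjoint closed discs in $\mathbb C\setminus[0,1]$, then the resolvents of $U_n$ are uniformly bounded on $\Gamma$ for large $n$, and the Riesz projections converge in norm.*

*Proof.* Let $z_n$ be solutions with weakly convergent initial values, and let $z$ be a weak limit. We have $a_n\operatorname{curl}z_n\rightharpoonup a\operatorname{curl}z$. This is clear in case (i). In case (ii), $(z_n(t),\phi)$ is equicontinuous for each test field $\phi$. Hence $1_{\{\lfloor nt\rfloor\equiv i\}}\operatorname{curl}z_n\rightharpoonup J^{-1}\operatorname{curl}z$, which gives the claim. Thus $z$ solves the limit problem, and $z_n(t)\rightharpoonup z(t)$ for all $t$.

For a fixed initial value, the energy identity and the weak-$*$ convergence of $a_n$ give

$$\|z_n(T_0)\|^2+2\iint a_n\operatorname{curl}(z_n-z)\cdot\operatorname{curl}(z_n-z)\to\|z(T_0)\|^2 .$$

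This proves the strong convergence.

Put $U_n^0=U_I^{D_n}$ and $K_n=U_n-U_n^0$. We show that $v_n\rightharpoonup0$ implies $K_nv_n\to0$. Let $z_n,z_n^0$ be the two solutions starting at $v_n$. Their difference $d_n$ is divergence free in $D_n$, so it is bounded in $L^2(0,T_0;H^1_{loc})$. By the Aubin-Lions lemma, it tends to zero in $L^2(0,T_0;L^2_{loc})$. If $\zeta$ vanishes on $B_R$, testing with $\zeta^2d_n$ gives $\|\zeta d_n(t)\|\lesssim\|\nabla\zeta\|_\infty$. Therefore $d_n\to0$ in $L^2(\mathbb R^3\times(0,T_0))$, and $d_n(t_n)\to0$ for some $t_n>T_0/2$.

By interior estimates for the heat equation, $\operatorname{curl}z_n^0\to0$ uniformly on $B_R\times[T_0/2,T_0]$. Now (2.2) on $(t_n,T_0)$, with $m=(I-a_n)\operatorname{curl}z_n^0$, yields $d_n(T_0)\to0$.

Applied to a constant sequence, this shows that $K=U-U_I^{\mathbb R^3}$ is compact. Together with strong convergence, it shows $\|K_n-K\|\to0$. The operators $U_n^0$ are self-adjoint, have spectrum in $[0,1]$, and converge strongly. So $K_n(\zeta-U_n^0)^{-1}$ converges in norm, uniformly on $\Gamma$. The remaining claims follow from the analytic Fredholm theorem and the identities

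$$\zeta-U_n=\big(I-K_n(\zeta-U_n^0)^{-1}\big)(\zeta-U_n^0),$$

$$\oint_\Gamma(\zeta-U_n)^{-1}d\zeta=\oint_\Gamma(\zeta-U_n)^{-1}K_n(\zeta-U_n^0)^{-1}d\zeta.\qquad\square$$

### 2.1. A multiplier outside the unit interval.

From now on, $\nu$ is not constant. For $b,m\in\mathbb R^3$ with $b\ne0$, the matrix

$$\mathcal S(b,m)=\frac{m\otimes b+b\otimes m}{|b|^2}-\frac{m\cdot b}{2|b|^2}\Big(I+\frac{b\otimes b}{|b|^2}\Big)$$

is symmetric and traceless. It satisfies $\mathcal S(b,m)b=m$ and $|\mathcal S(b,m)|\le3|m|/|b|$.

**Lemma 2.3.** *There are $R>1$, $T_0>0$ and a divergence free $Y_0\in C_0^\infty(B_R\times(0,T_0))^3$ such that, with $a_0=\mathcal F'(\operatorname{curl}Y_0)$, the operator $U_{a_0}^{\mathbb R^3}$ has an eigenvalue outside $[0,1]$.*

*Proof. Step 1: available matrices.* The convex hull $\mathcal K$ of $\mathcal F'(\mathbb R^3)$ is invariant under conjugation by rotations. The eigenvalues of $\mathcal F'$ at a vector of length $s$ are $\nu,\nu,\nu+s\nu'$. Hence some $\mathcal F'$ is not scalar. The trace $s^{-2}(s^3\nu)'$ is not constant, since $\nu$ is bounded and not constant.

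Averaging over rotations shows that $\mathcal K$ contains a segment of scalar matrices. Rotations act irreducibly on traceless symmetric matrices, so $\mathcal K$ has interior points. Averaging one of them, we find an interior point $\nu_1I$.

*Step 2: a radial resonator.* Let $\rho=|x|$ and $\hat x=x/\rho$. For radial functions $a,c$ and a constant vector $e$, direct computation gives

$$
\begin{aligned}
\operatorname{curl}\Big(a\operatorname{curl}\frac{c\,e\times x}{\rho^2}\Big)&=\mathcal Lc\,\frac{e\times x}{\rho^2},\qquad \mathcal Lc:=-(ac')'+\frac{2ac}{\rho^2},\\
\operatorname{curl}\big(c\,(e\cdot\hat x)\hat x\big)&=c\,\frac{e\times x}{\rho^2}.
\end{aligned}\tag{2.3}
$$

Take $a=\nu_1$ on $(0,1]$, and let $u$ solve $\mathcal Lu=u$ with $u\sim\rho^2$ at $0$. Write $u=\sqrt E\sin\phi$ and $au'=\sqrt{\nu_1E}\cos\phi$. For $\rho>1$, define $a$ together with $u$ by

$$1/a=1/\nu_1-\delta\sin2\phi,$$

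where $\delta>0$ is so small that $aI\in\mathcal K$. Then

$$\phi'=\frac{\sqrt{\nu_1}}a\cos^2\phi+\frac{1-2a\rho^{-2}}{\sqrt{\nu_1}}\sin^2\phi,\qquad(\log E)'=-\delta\sqrt{\nu_1}\sin^22\phi+O(\rho^{-2}).$$

For large $\rho$, $\phi'$ lies between two positive constants. Hence $E\to0$. Let $\tilde u$ be a real solution with Wronskian $a(u\tilde u'-u'\tilde u)=1$, so that $|(\tilde u,a\tilde u')|\gtrsim E^{-1/2}$.

Now reset $a=1$ for $\rho>R$. Let $h_\lambda$ be the solution of $\mathcal Lh=\lambda h$ that equals $e^{i\sqrt\lambda\rho}(1+i/(\sqrt\lambda\rho))$ there. On $(0,R)$ we have $h_1=\alpha u+\tilde\alpha\tilde u$. Since $(h_1,ah_1')(R)=e^{iR}(1,i)+O(1/R)$ and $u,\tilde u$ are real, the Wronskians at $R$ give

$$|\tilde\alpha|\lesssim E(R)^{1/2},\qquad|\alpha|\gtrsim E(R)^{-1/2}.$$

Thus $h_1/\alpha\to u$ smoothly on compact subsets of $(0,1)$ as $R\to\infty$.

*Step 3: a rotating mode.* Fix $\rho_0<1/2$ such that $|\operatorname{curl}(u\,e\times x/\rho^2)|\ge1$ on $B_{2\rho_0}$ for all real unit vectors $e$. This is possible because this curl equals $2e$ at the origin.

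Let $\lambda=1+i\omega$ with $\omega>0$, so that $h_\lambda$ decays exponentially. Using a fixed cutoff on $[\rho_0,2\rho_0]$, glue the solution of $\mathcal Lc=\lambda c$ with $c\sim\rho^2$ to $h_\lambda/\alpha$. Call the result $c$. If first $R$ is large and then $\omega$ is small, $c$ is arbitrarily close to $u$ in $C^2[\rho_0,2\rho_0]$. Put

$$z=\operatorname{Re}\big(e^{-\lambda t}c(\rho)(e_1+ie_2)\big)\times x/\rho^2 .$$

By (2.3), $\partial_tz+\operatorname{curl}(a\operatorname{curl}z)=\operatorname{curl}m$, where $m$ is supported in $\rho_0\le\rho\le2\rho_0$. There, $|m|/|\operatorname{curl}z|$ is uniformly as small as we wish. So $a_*=aI-\mathcal S(\operatorname{curl}z,m)$ takes values in $\mathcal K$, and $z$ solves the homogeneous equation with coefficient $a_*$. For $T_0=\pi/\omega$ we get $z(T_0)=-e^{-T_0}z(0)$.

*Step 4: realization by a field.* By Lemma 2.2, an eigenvalue outside $[0,1]$ survives each of the following three approximations.

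First, approximate $a_*$ a.e. by means $J^{-1}\sum_i\mathcal F'(s_i(x,t))$, where the $s_i$ are step functions on finitely many boxes in $B_R\times(0,T_0)$. Second, switch rapidly among the $s_i$. This gives $\mathcal F'(s(x,t))$ with a single step function $s$. Third, on each box where $s$ is constant, put $Y_0=-\frac14\operatorname{curl}(\chi|x|^2s)$ with a cutoff $\chi$ supported in the box. Then $\operatorname{curl}Y_0=s$ in the interior of $\{\chi=1\}$, and we let these sets exhaust the boxes. $\square$

We fix $Y_0$ and a contour $\Gamma$ as in Lemma 2.2 that is symmetric about the real axis and encloses this eigenvalue. Let $X\ne\{0\}$ be the real range of the Riesz projection of $U=U_{a_0}^{\mathbb R^3}$. It has finite dimension. Choose $0<t_1<t_2<t_3<t_4<T_0$ with $\operatorname{supp}Y_0\subset B_R\times(t_2,t_3)$, and set

$$\mathcal O=\big(B_{R+1}\times(t_1,t_4)\big)\setminus\big(\overline B_R\times[t_2,t_3]\big).$$

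All later modifications of $Y_0$ take place in $\mathcal O$.

**Definition 2.4.** A field $y$ is viewed *at scale $r$* by passing to $r^{-1}y(rx,r^2t)$ on $D_r=\Omega/r$. This preserves the form of (1.1). For small real $\beta$, let $M(r,\beta)$ be the operator in $\mathcal H$ that equals $U^{D_r}_{a_0+\beta1_{\mathcal O}I}$ at scale $r$. Let $\mathcal E(r,\beta)$ be the real range of its Riesz projection for $\Gamma$.

By Lemma 2.2 and (2.2), $\mathcal E(r,\beta)$ is defined and nontrivial for small $r$ and $\beta$. Constants below do not depend on $r$.

For $v\in\mathcal H(D_r)$, let $b_v$ be the curl of the solution with coefficient $a_0$ and initial value $v$. It solves the heat equation near $\overline{\mathcal O}$, so

$$\|b_v\|_{C^l(\overline{\mathcal O})}\le C_l\|v\|\quad\text{for all }l.\tag{2.4}$$

**Lemma 2.5.** *There are $\varepsilon_0,c_0,c_1>0$ with the following property. If $r,|\beta|$ are small and $v\in\mathcal H(D_r)\setminus\{0\}$ satisfies $\operatorname{dist}(v,X)\le\varepsilon_0\|v\|$, then*

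$$2c_0\|v\|\le\|M(r,\beta)v\|\le(1-2c_0)\|v\|,\tag{2.5}$$

$$\big|\{(x,t)\in\mathcal O:|b_v|\le\mu\|v\|\}\big|\lesssim\mu^{2c_1}\quad\text{for all }\mu>0.\tag{2.6}$$

We call such a $v$ *good at scale $r$*.

*Proof.* On $X$, the operator $U$ is injective and has no nonzero fixed point. Curl free fields are fixed points, so the energy identity gives $0<\|Uv\|<\|v\|$ on $X\setminus\{0\}$. Compactness of the unit sphere of $X$ and Lemma 2.2 yield (2.5).

Let $v\in X\setminus\{0\}$, let $z$ be the solution in $\mathbb R^3$, and put $b=\operatorname{curl}z$. Suppose that $b(\cdot,t)$ vanishes to infinite order at $x$, where $(x,t)\in\overline{\mathcal O}$. By spatial analyticity, $b(\cdot,t)=0$ outside $B_R$.

We use the following case of the theorem in [7]: a bounded solution of the heat equation outside a ball, with no boundary condition imposed, vanishes identically if it vanishes at the final time. Applied on $[t_1/2,t]$, it gives $b(\cdot,t_1)=0$ outside $B_R$, and then everywhere by analyticity. Hence $Uv=z(t_1)$ is a fixed point of $U$ in $X$, a contradiction.

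By compactness there are $l\ge1$ and $c>0$ such that $\sum_{|\alpha|\le l}|\partial_x^\alpha b|\ge2c\|v\|$ on $\overline{\mathcal O}$ for all $v\in X$. By Lemma 2.2, (2.2) and interior estimates, the same holds with $c$ in place of $2c$ for the fields $b_v$ in the statement, if $\varepsilon_0$ and $r$ are small.

The interior estimates now show that, on each ball of a fixed small radius, some directional derivative of order at most $l$ of some component of $b_v/\|v\|$ is bounded away from zero. The one-dimensional sublevel estimate $|\{|g|\le\mu\}|\lesssim\mu^{1/j}$ for $|g^{(j)}|\ge1$, see [5], gives (2.6) with $2c_1=1/l$. $\square$

### 2.2. Slow change of scale.

Fix a cutoff $\chi_1\in C_0^\infty(\mathbb R^3)$ that equals $1$ on $B_{R+2}$. For $\rho$ near $1$, define the diffeomorphism $\Phi_\rho(x)=x+(\rho-1)\chi_1(x)x$ and the Piola transform

$$(\mathcal P_\rho w)\circ\Phi_\rho=\frac{D\Phi_\rho\,w}{\det D\Phi_\rho}.$$

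It is an isomorphism of $\mathcal H(D_r)$. Since $V(D_r)\subset H^1_{loc}$, it is also an isomorphism of $V(D_r)$. In the next two proofs, all operators are viewed at scale $r$.

**Lemma 2.6.** *The map $\widetilde M(\rho,\rho',\beta)=\mathcal P_{\rho'}^{-1}M(\rho r,\beta)\mathcal P_\rho$ has a bounded holomorphic extension to a complex neighborhood of $(1,1,0)$. The neighborhood and the bound are independent of small $r$.*

*Proof.* Put $a=a_0+\beta1_{\mathcal O}I$ and $\varrho(s)=\rho+(\rho'-\rho)(s-t_4)_+/(T_0-t_4)$. The operator $M(\rho r,\beta)$ belongs to the coefficient $a(x/\rho,t/\rho^2)$. We have $a(\Phi_{\varrho(s)}(x)/\rho,s)=a(x,s)$, because $a=I$ outside $B_{R+1}\times(t_1,t_4)$.

Write the solution as $z(\rho^2s)=\mathcal P_{\varrho(s)}w(s)$, test with $\mathcal P_{\varrho(s)}v$ for $v\in V=V(D_r)$, and change variables. This gives

$$\langle\partial_sw,\mathbb P(G_\varrho v)\rangle+\dot\varrho\,(N_\varrho w,v)+\rho^2\big(a\,C_\varrho w,\det D\Phi_\varrho\,C_\varrho v\big)=0.$$

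Here $\mathbb P$ is the orthogonal projection onto $\mathcal H(D_r)$, which maps $H_0(\operatorname{curl})$ contractively into $V$. The matrix field $G_\varrho$ and the first order operators $N_\varrho,C_\varrho$ have smooth coefficients that are rational in $\varrho$. Outside $\operatorname{supp}\chi_1$ they equal $I$, $0$ and $\operatorname{curl}$. Moreover, $G_1=I$ and $C_1=\operatorname{curl}$.

We have $\|v\|_{H^1(\operatorname{supp}\chi_1)}\lesssim\|v\|_V$ uniformly in $r$. Hence the left-hand side, together with $w(0)$, defines a uniformly bounded holomorphic family of operators

$$L^2(0,T_0;V)\cap H^1(0,T_0;V')\to L^2(0,T_0;V')\times\mathcal H(D_r).$$

At $(1,1,0)$ it has a uniformly bounded inverse. A Neumann series finishes the proof, since $\widetilde Mw(0)=w(T_0)$. $\square$

**Lemma 2.7.** *Let $q<1$ be close to $1$, let $k=1/r$ be large, let $|\beta|,|\beta'|\le r$, and put $N=2\lceil k^{1.9}\rceil$. There are $\theta_j\in[0,1]$ with $\theta_0=0$ and $\theta_N=1$ such that the following holds for*

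$$r_j=\big(1-(1-q)\theta_j\big)r,\qquad\beta_j=\beta+(\beta'-\beta)\theta_j.$$

*Each $v_0\in\mathcal E(r,\beta)\setminus\{0\}$ starts a sequence $v_0,\dots,v_N$ in which $v_j$ is good at scale $r_j$, $v_N\in\mathcal E(qr,\beta')$, and*

$$\|v_{j+1}-M(r_j,\beta_j)v_j\|\le e^{-ck^{1.8}}\|v_j\|.\tag{2.7}$$

*Proof.* Let $\Pi$ be the Riesz projection of $M^0=M(r,0)$. We write operators in blocks with respect to $\operatorname{ran}\Pi\oplus\ker\Pi$. An operator $M$ maps the graph of $L:\operatorname{ran}\Pi\to\ker\Pi$ into that of $L'$ if

$$\mathcal N(M,L,L'):=M_{21}+M_{22}L-L'(M_{11}+M_{12}L)$$

vanishes. The map $\mathcal TL=M^0_{22}L-LM^0_{11}$ has the inverse

$$\mathcal T^{-1}Z=\frac1{2\pi i}\oint_\Gamma(M^0_{22}-\zeta)^{-1}Z(\zeta-M^0_{11})^{-1}d\zeta,$$

which is uniformly bounded by Lemma 2.2.

If $\|M-M^0\|\le\delta$, the map $\Psi(M,L)=L-\mathcal T^{-1}\mathcal N(M,L,L)$ has size and Lipschitz constant $O(\delta)$ on $\|L\|\le1$. For small $\delta$ it has a unique fixed point $L[M]$. The range of the Riesz projection of $M$ is an invariant graph of norm $O(\delta)$, so it is the graph of $L[M]$.

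Let $h=k^{-1.8}$, and let $\Theta$ be the multiple of $\int_{-\infty}^\tau e^{-\cosh s}ds$ with $\Theta(+\infty)=1$. It is bounded and holomorphic in $|\operatorname{Im}\tau|<1$. Put $\rho(\tau)=1-(1-q)\Theta(\tau)$ and

$$M(\tau)=\widetilde M\big(\rho(\tau),\rho(\tau+h),\beta+(\beta'-\beta)\Theta(\tau)\big).$$

By Lemma 2.6, $\|M(\tau)-M^0\|\le\delta$ in this strip, with $\delta\lesssim1-q+r$. Starting from $L^0=0$, define

$$
\begin{aligned}
L^{i+1}(\tau)&=L^i(\tau)-\mathcal T^{-1}\mathcal N\big(M(\tau),L^i(\tau),L^i(\tau+h)\big)\\
&=\Psi(M,L^i)+\mathcal T^{-1}\big[(L^i(\tau+h)-L^i(\tau))(M_{11}+M_{12}L^i)\big].
\end{aligned}
$$

Let $|\cdot|_i$ be the supremum norm on $|\operatorname{Im}\tau|<1-iC_1h$. Cauchy's estimate gives $|L(\cdot+h)-L|_i\le|L|_{i-1}/C_1$. Hence $|L^1|_0\lesssim\delta$ and, as long as the iterates have norm at most $1$,

$$|L^{i+1}-L^i|_i\le C(\delta+C_1^{-1})\,|L^i-L^{i-1}|_{i-1}.$$

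For large $C_1$ and small $\delta$ the factor is at most $1/2$, and all iterates remain $O(\delta)$. We stop at $l=\lfloor1/(2C_1h)\rfloor$. For real $\tau$ we then have

$$\mathcal N\big(M(\tau),L^l(\tau),L^l(\tau+h)\big)=O(2^{-l}).$$

The operator $L^l(\tau)$ depends only on $M(\tau+ih)$ for $0\le i\le l$, with Lipschitz constant $C^l$. For $\pm\tau\ge k^{0.1}/2$, these operators differ from $M(\pm\infty)$ by less than $e^{-k^2}$, since $\Theta$ converges doubly exponentially. Comparison with the iteration for the constant operator $M(\pm\infty)$ gives $L^l(\tau)=L[M(\pm\infty)]+O(2^{-l})$ there.

For $0<j<N$ put $\tau_j=(j-N/2)h$, $\theta_j=\Theta(\tau_j)$ and $L_j=L^l(\tau_j)$. Put $L_0=L[M(-\infty)]$ and $L_N=L[M(+\infty)]$. With $M_j=\widetilde M(r_j/r,r_{j+1}/r,\beta_j)$, we have shown that $\mathcal N(M_j,L_j,L_{j+1})=O(2^{-l})$ for $0\le j<N$. Define

$$w_0=v_0,\qquad w_{j+1}=(I+L_{j+1})\Pi M_jw_j,\qquad v_j=\mathcal P_{r_j/r}w_j .$$

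These vectors are real by the symmetry of $\Gamma$, and nonzero because $M^0_{11}$ has a uniformly bounded inverse. Since $M(-\infty)=M(r,\beta)$, each $w_j$ lies in the graph of $L_j$. Therefore $M_jw_j-w_{j+1}=\mathcal N(M_j,L_j,L_{j+1})\Pi w_j$, which is (2.7). The identity $M(+\infty)=\mathcal P_q^{-1}M(qr,\beta')\mathcal P_q$ gives $v_N\in\mathcal E(qr,\beta')$.

Finally, $\operatorname{dist}(w_j,X)\le(C\delta+o(1))\|w_j\|$ as $r\to0$, by the norm convergence of the Riesz projections. As $\rho\to1$, both $\mathcal P_\rho$ and the dilation by $\rho$ stay bounded and tend to the identity uniformly on the unit sphere of $X$. So $v_j$ is good at scale $r_j$. $\square$

## 3. Loss of backward uniqueness.

### 3.1. Control of the errors.

The low modes decay far more slowly than the vectors $v_j$, so the errors in (2.7) must be removed. The cost of doing so has to be much smaller than $e^{ck^{1.8}}$. A crude spectral inequality suffices.

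**Lemma 3.1.** *Let $k$ be large, and let $\psi\in\mathcal H$ be a combination of eigenfunctions of $A$ with eigenvalues at most $k^2$. Then*

$$\|\psi\|\le\exp(Ck^{3/2}\log k)\,\|\operatorname{curl}\psi\|_{L^2(B_{1/k})}.$$

*Proof.* We have $\|\psi\|\lesssim\|\operatorname{curl}\psi\|$ by [3, Cor. 3.19]. Normalize $b=\operatorname{curl}\psi$ by $\|b\|=1$. On a $C^{1,1}$ domain, $L^2$ fields with curl and divergence in $L^2$ and zero normal trace embed in $H^1$ [3, Thm. 2.9]. Thus $\|b\|_{H^1}\lesssim k$. By the trace inequality, the integral of $|b|^2$ over a boundary layer of width $d$ is $O(dk)$. Hence $|b|\ge c$ at some point at distance at least $c/k$ from $\partial\Omega$.

Write $b=\sum b_i$ with orthogonal $b_i$ and $-\Delta b_i=\lambda_ib_i$. The function $u(x,s)=\sum\cosh(\sqrt{\lambda_i}s)\,b_i(x)$ is harmonic in $\Omega\times\mathbb R$, and $\|u(\cdot,s)\|\le e^{k|s|}$.

The logarithm of the $L^2$ norm of $u$ on concentric balls is convex in the logarithm of the radius. Let a ball $\mathcal B\subset\Omega\times\mathbb R$ of radius $\rho$ contain a point $\xi$ at distance at least $d$ from $\partial\mathcal B$. Convexity and the mean value inequality give

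$$|u(\xi)|\lesssim d^{-2}\|u\|_{L^2(\frac12\mathcal B)}^\theta\|u\|_{L^2(\mathcal B)}^{1-\theta}\quad\text{with some }\theta\in[d/(2\rho),1].$$

By the uniform interior ball condition, we can apply this twice. With $d=c/k$, $\rho=k^{-1/2}$ and center in $\{s=0\}$, we have $\|u\|_{L^2(\mathcal B)}\le e^{\sqrt k}$. We find a point of $\frac12\mathcal B$ where $|u|\ge e^{-Ck}$. Starting from this point, with $d=k^{-1/2}/2$ and a fixed $\rho$, we find a point in a fixed compact subset of $\Omega\times\mathbb R$ where $|u|\ge e^{-Ck^{3/2}}$.

A chain of boundedly many balls carries a bound of this form to a fixed ball about the origin. Convexity once more gives

$$\|u\|_{L^2(\{|(x,s)|<1/(2k)\})}\ge\exp(-Ck^{3/2}\log k).$$

Since $\partial_su(\cdot,0)=0$, the Hölder stability of the Cauchy problem for harmonic functions [1], used at scale $1/k$, bounds the left-hand side by $k^C\|b\|_{L^2(B_{1/k})}^{\theta'}$ with a fixed $\theta'>0$. $\square$

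Let $\mathcal Rm$ denote the final value of the solution of (2.1) with $a=a_0$, $g=0$ and $z(0)=0$.

**Lemma 3.2.** *Let $k$ be large, $K=e^{k^{1.6}}$, and $r\in[1/(2k),1/k]$. There is a linear operator $T_r$ in $\mathcal H$ with the following properties.*

*(a) At scale $r$, for each $e\in\mathcal H(D_r)$ there is a field $m$, vanishing outside $\mathcal O$, with*

$$M(r,0)e+\mathcal Rm=T_re,\qquad\|m\|_{C^1(\mathcal O)}\le K\|e\|.$$

*(b) Any product of $j$ such operators, with the same $k$, has norm at most $K(c_0/2)^j$.*

*Proof.* Fix $\Lambda\ge4$ with $e^{-\Lambda T_0/4}\le c_0/2$. Let $\mathcal H_k\subset\mathcal H$ be spanned by the eigenfunctions with eigenvalues at most $\Lambda k^2$. We work at scale $r$, and fix $\chi_0\in C_0^\infty(B_{R+1})$ with $\chi_0=1$ on $B_1$.

Put $w^0(t)=e^{-tA}e$. By Lemma 3.1, there is a unique $\psi\in\mathcal H_k$ with

$$(\chi_0^2\operatorname{curl}\psi,\operatorname{curl}v)=-(w^0(t_4),v)\quad\forall v\in\mathcal H_k,$$

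and $\|\psi\|\le\exp(Ck^{3/2}\log k)\|e\|$. Since $\|\Delta^l\psi\|\le\Lambda^l\|\psi\|$, the field $G=\chi_0^2\operatorname{curl}\psi$ satisfies $\|G\|_{C^3}\lesssim\|\psi\|$. Set

$$T_re=e^{-(T_0-t_4)A}\big(w^0(t_4)+\operatorname{curl}G\big).$$

This operator maps into $\mathcal H_k^\perp$. On that space $\psi=0$, so its norm there is at most $c_0/2$. This proves (b).

For (a), we keep the solution away from $\operatorname{supp}Y_0$. All derivatives of $w^0$ are $O(\|e\|)$ on $B_{R+2}\times[t_1,t_4]$. Let $Z(t_1)$ be the vector potential of $w^0(t_1)$ on $B_{R+2}$ given by Poincaré's formula, and put $Z(t)=Z(t_1)-\int_{t_1}^t\operatorname{curl}w^0$. Then $\operatorname{curl}Z=w^0$ and $\partial_tZ+\operatorname{curl}\operatorname{curl}Z=0$.

Take $\chi\in C_0^\infty(B_{R+1}\times(t_1,t_4))$ equal to $1$ near $\overline B_R\times[t_2,t_3]$. Take a smooth $\zeta(t)$ with $\zeta=0$ for $t\le t_3$ and $\zeta(t_4)=1$. For $t\le t_4$, define

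$$W=\zeta G-\chi Z,\qquad w=w^0+\operatorname{curl}W,\qquad m=\partial_tW+\operatorname{curl}\operatorname{curl}W .$$

Both $w$ and $m$ vanish on $B_R\times[t_2,t_3]$. Therefore $w$ solves (2.1) with coefficient $a_0$. With $m=0$ for $t\ge t_4$, its final value is $T_re$. $\square$

### 3.2. Realization by the material law.

The source $\operatorname{curl}m$ is not at our disposal, since both states receive the same current. We have to produce it by changing the coefficient.

Let a static coefficient $a$ equal $I$ outside $B_1$. For $\xi\in\mathbb R^3$, let $w_\xi\in\dot H^1(\mathbb R^3)^3$ be the divergence free solution of $\operatorname{curl}(a(\xi+\operatorname{curl}w_\xi))=0$. Its Laplacian is the curl of a compactly supported field. Hence $w_\xi=O(|x|^{-2})$ and $\nabla w_\xi=O(|x|^{-3})$ at infinity. The polarization tensor

$$P\xi=\int(a-I)(\xi+\operatorname{curl}w_\xi)\,dx$$

is symmetric, and it is continuous under a.e. convergence of $a$.

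If $a=\mathcal F'(s)$ on $B_{1/2}$ and $a=I$ elsewhere, the field in that ball is the constant $3(I+2\mathcal F'(s))^{-1}\xi$. So

$$P=3|B_{1/2}|\,(\mathcal F'(s)-I)(I+2\mathcal F'(s))^{-1},$$

which is not scalar when $\mathcal F'(s)$ is not. Approximating as in Step 4 of Lemma 2.3, we fix a divergence free $Y_1\in C_0^\infty(B_1)^3$ such that the tensor $P$ of $\mathcal F'(\operatorname{curl}Y_1)$ is not scalar.

Put $p=\frac13\operatorname{tr}P$. The rotated copies of $Y_1$ have the tensors $OPO^\top$, whose mean is $pI$. By irreducibility and Carathéodory's theorem, there is $c_P\in(0,1)$ such that $pI+S$ is a convex combination of six of them whenever $S$ is symmetric and traceless with $|S|\le c_P$. The part $pI$ is unwanted, and it is the reason for the parameter $\beta$.

**Lemma 3.3.** *Let $\gamma>0$ be small. Let $S$ be a traceless symmetric matrix field on $\mathcal O$ with $\|S\|_{C^1}\le c_P$, extended by zero. There is a divergence free $Y\in Y_0+C_0^\infty(\mathcal O)^3$ with*

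$$|\operatorname{curl}Y|+\|Y(t)\|+\|\partial_tY(t)\|+\|\nabla\operatorname{curl}Y(t)\|\lesssim1,\qquad|\nabla_{x,t}\operatorname{curl}Y|\lesssim\gamma^{-1/2},\tag{3.1}$$

*such that, for $a=\mathcal F'(\operatorname{curl}Y)$ and all $v\in\mathcal H(D_r)$,*

$$\|U_a^{D_r}v-M(r,p\gamma)v+\gamma\mathcal R(Sb_v)\|\lesssim\gamma^{13/12}\|v\|.\tag{3.2}$$

*Proof.* Put $\ell=\gamma^{1/6}$ and $\epsilon=\gamma^{1/2}$, so that $\epsilon^3=\gamma\ell^3$. Consider the space-time grid cubes $Q\subset\mathcal O$ of side $\ell$. They cover $\mathcal O$ up to measure $O(\ell)$. A subscript $Q$ denotes the value at the center.

Write $pI+S_Q=\sum_{i=1}^6\alpha_iO_iPO_i^\top$, and split the time interval of $Q$ into pieces of lengths $\alpha_i\ell$. On the $i$-th piece, add to $Y_0$ the field

$$\zeta(t)\,\epsilon\,O_iY_1\big(O_i^\top(x-x_Q)/\epsilon\big).$$

Here $\zeta$ is a cutoff supported in the piece, with $|\zeta'|\lesssim\ell^{-2}$, and $\zeta=1$ except on a set of length $O(\ell^2)$. On pieces shorter than $\ell^2$ we take $\zeta=0$. At each time the inclusions occupy a volume $O(\gamma)$, and $\gamma\epsilon^{-2}=1$. This gives (3.1).

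Let $\|v\|=1$, $b=b_v$ and $d=a-a_0$. Let $z$ and $z^0$ be the solutions for $a$ and $a_0$. Let $\psi$ solve the backward equation for $a_0$, with $\|\psi(T_0)\|=1$. Then $\operatorname{curl}\psi$ also obeys (2.4), and

$$\big(z(T_0)-z^0(T_0),\psi(T_0)\big)=-\iint d\operatorname{curl}z\cdot\operatorname{curl}\psi.\tag{3.3}$$

On each piece of each cube, put $w^Q=\epsilon\,w_{b_Q}((x-x_Q)/\epsilon)$, using the corrector of the rotated inclusion. Put $w=\zeta\eta w^Q$, where $\eta$ is a cutoff supported in $B(x_Q,\ell/2)$ and equal to $1$ on $B(x_Q,\ell/4)$. The residual of $z^0+w$ in the equation for $z$ is

$$\partial_tw+\operatorname{curl}(d\,b+a\operatorname{curl}w).$$

We have $\|\partial_tw\|_{L^2}\lesssim\ell^{-2}\epsilon\gamma^{1/2}=\gamma^{2/3}$. The part of $d\,b+a\operatorname{curl}w$ where $\zeta\neq1$ has $L^2$ norm $O((\gamma\ell)^{1/2})=O(\gamma^{7/12})$. Where $\zeta=1$,

$$d\,b+a\operatorname{curl}w=d(b-b_Q)+\nabla\eta\times w^Q+\eta H,\qquad H=d\,b_Q+a\operatorname{curl}w^Q,$$

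and $H$ is curl free in the cube. The first term is $O(\ell\gamma^{1/2})$ in $L^2$. By the decay of the corrector, the second is $O(\gamma)$ pointwise, and $\operatorname{curl}(\eta H)=\nabla\eta\times H$ is $O(\gamma/\ell)$ pointwise. Thus (2.2) gives

$$\|\operatorname{curl}z-b-\operatorname{curl}w\|_{L^2}\lesssim\gamma^{7/12}.$$

Since $\|d\operatorname{curl}\psi\|_{L^2}\lesssim\gamma^{1/2}$, we may replace $\operatorname{curl}z$ in (3.3) by $b+\operatorname{curl}w$, with error $O(\gamma^{13/12})$. Freezing $b$ and $\operatorname{curl}\psi$ on each cube, and ignoring the switching times, costs $O(\gamma\ell)$. The integral in (3.3) then becomes

$$\sum_Q\ell\epsilon^3(pI+S_Q)b_Q\cdot(\operatorname{curl}\psi)_Q=\gamma\iint_{\mathcal O}(pI+S)b\cdot\operatorname{curl}\psi+O(\gamma\ell).$$

Formula (3.3) with $d=p\gamma1_{\mathcal O}I$ shows that the part $pI$ accounts for $M(r,p\gamma)v-z^0(T_0)$, up to $O(\gamma^2)$. The part $S$ equals $\gamma(\mathcal R(Sb),\psi(T_0))$. This proves (3.2). $\square$

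**Lemma 3.4.** *There is $C_2$ with the following property. Let $Y$ and $a$ be as in Lemma 3.3, with $\gamma\le r$. If*

$$\partial_tz+\operatorname{curl}\big(\mathcal F(\operatorname{curl}Y+\operatorname{curl}z)-\mathcal F(\operatorname{curl}Y)\big)=0\quad\text{in }D_r\times(0,T_0),\tag{3.4}$$

*with $z(0)\in\mathcal H(D_r)$ and $\|z(0)\|\le\gamma^{C_2}$, then $\|z(T_0)-U_a^{D_r}z(0)\|\lesssim\gamma^2\|z(0)\|$.*

*Proof.* By monotonicity, $\|\operatorname{curl}z\|_{L^2}\lesssim\|z(0)\|$. On $(t_4,T_0)$ we have $Y=0$. There (3.4) is the gradient flow of a convex energy comparable to $\|\operatorname{curl}z\|^2$. This energy is nonincreasing [4], so $\|\operatorname{curl}z(t)\|\lesssim\|z(0)\|$ for $t\ge(t_4+T_0)/2$.

The Taylor remainder $m$ of the flux satisfies $|m|\lesssim\min(|\operatorname{curl}z|,|\operatorname{curl}z|^2)$. Let $\psi$ solve the backward equation for $a$, with a final value of norm $1$ in $\mathcal H(D_r)$. By duality, we have to bound $\iint m\cdot\operatorname{curl}\psi$. The interval $(T_0-\gamma^4,T_0)$ contributes $O(\gamma^2\|z(0)\|)$.

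Since $a=I$ on that interval, $\|\operatorname{curl}\psi(T_0-\gamma^4)\|\lesssim\gamma^{-2}$. By (3.1), $a$ has Lipschitz constant $O(\gamma^{-1/2})$ in $(x,t)$. On $(0,T_0-\gamma^4)$, testing with $\partial_t\psi$ therefore bounds $\partial_t\psi$ in $L^2$ and $\operatorname{curl}\psi$ in $L^\infty(L^2)$ by $\gamma^{-C}$.

A bound of the same form follows for $\operatorname{curl}\psi$ in $L^2(H^1)$. In the interior, use difference quotients for the elliptic system $\operatorname{curl}(a\operatorname{curl}\psi)-\nabla\operatorname{div}\psi=\partial_t\psi$. Near the boundary, where $a=I$, use [3, Thm. 2.9]; rescaling costs at most a power of $1/r\le1/\gamma$.

By interpolation, $\|\operatorname{curl}\psi\|_{L^{10/3}}\le\gamma^{-C}$ on this interval. Finally, $|m|\lesssim|\operatorname{curl}z|^{7/5}$ gives $\|m\|_{L^{10/7}}\lesssim\|z(0)\|^{7/5}$. The claim follows for large $C_2$. $\square$

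### 3.3. Merging of two states.

**Theorem 3.5.** *Let Assumption 2.1 hold, let $\nu$ be nonconstant, and let $x_0\in\Omega$ and $T>0$. There are arbitrarily small $T_*\in(0,T)$ and nonempty open sets $\mathcal U\subset\mathcal H$ with the following property. For each $y_0\in\mathcal U$ there is $f\in C([0,T];\mathcal H)$, vanishing on $[T_*,T]$, with*

$$\|f(t)\|\le T_*-t,\qquad\operatorname{supp}f(t)\subset B(x_0,T_*-t)\qquad(t<T_*),\tag{3.5}$$

*such that the solutions $y$ and $\tilde y$ of (1.1) with initial values $0$ and $y_0$ satisfy*

$$y(t)\ne\tilde y(t)\ \text{ for }t<T_*,\qquad y(t)=\tilde y(t)=0\ \text{ for }t\ge T_* .$$

*Moreover, $y$ has the support property in (3.5), it is smooth away from $(x_0,T_*)$, and $\operatorname{curl}y$ is bounded.*

*Proof.* Fix $c_2>0$ with $1.05+2c_2<\min\{13/12,\ 1.05+c_1/100\}$. Then fix $q\in(1/2,1)$ as in Lemma 2.7, so close to $1$ that

$$q^{-1.7}<1.01,\qquad(1.05+c_2)\,q^{-1.7}<1.05+2c_2.\tag{3.6}$$

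Finally, take $k_0$ large. We proceed in stages $n=0,1,\dots$. In stage $n$ we write

$$k=k_0q^{-n},\qquad\gamma=e^{-k^{1.7}},\qquad\gamma'=e^{-(k/q)^{1.7}},\qquad K=e^{k^{1.6}}=\gamma^{-o(1)}.$$

*The reference sequence.* Apply Lemma 2.7 with $\beta=p\gamma$ and $\beta'=p\gamma'$. Then $\beta_j=p\gamma_j$, where $\gamma_j=\gamma+(\gamma'-\gamma)\theta_j\in[\gamma^{1.01},\gamma]$. Stage $0$ starts from a sufficiently small nonzero vector in $\mathcal E(1/k_0,p\gamma)$. Each later stage starts from the last vector of the preceding one. By (2.5) and (2.7),

$$c_0\|v_j\|\le\|v_{j+1}\|\le(1-c_0)\|v_j\|.\tag{3.7}$$

Stage $n$ consists of $N$ periods, of lengths $r_j^2T_0$ for $0\le j<N$. In period $j$, the state $y$, viewed at scale $r_j$, will be a field $Y$ from Lemma 3.3. We define

$$f=\partial_ty+\operatorname{curl}\mathcal F(\operatorname{curl}y).$$

Then $z=\tilde y-y$ solves (3.4). Write its value at the start of period $j$ as $v_j+e_j$. We prove by induction that, in every stage,

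$$\|e_0\|\le\gamma^{1.05+c_2}\|v_0\|,\qquad\|e_j\|\le\gamma^{1.05}\|v_j\|\quad(0\le j\le N).\tag{3.8}$$

We take for $\mathcal U$ the open ball about $v_0$ defined by the first inequality in stage $0$.

*One period.* Assume (3.8) up to $j$, and work at scale $r_j$. Let $m$ be the field that Lemma 3.2 provides for $e_j$. Put $b=b_{v_j}$ and $\mu=\gamma^{1/100}$. With a smooth $\vartheta$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$, set

$$S=-\gamma_j^{-1}\,\vartheta\Big(\frac{|b|}{\mu\|v_j\|}\Big)\,\mathcal S(b,m).$$

By (2.4), $\|S\|_{C^1}\lesssim\gamma^{-1.01}\mu^{-2}K\gamma^{1.05}=K\gamma^{0.02}$. Hence Lemma 3.3 applies with $\gamma_j$, and it defines $Y$. The field $m+\gamma_jSb$ vanishes where $|b|\ge2\mu\|v_j\|$. So (2.6) gives

$$\|m+\gamma_jSb\|_{L^2}\lesssim K\mu^{c_1}\|e_j\|.$$

Lemma 3.4 also applies. In stage $0$, this is ensured by the smallness of $v_0$. In later stages, (3.7) gives $\|v_j\|\le e^{-ck^{1.9}}$. This is far below $\gamma_j^{C_2}$, even after the factor $r_j^{-5/2}$ from the scaling.

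We now combine Lemmas 3.2, 3.3 and 3.4 with (2.7). The terms $(M(r_j,p\gamma_j)-M(r_j,0))e_j$ and $\gamma_j\mathcal R(Sb_{e_j})$ are $O(\gamma\|e_j\|)$. We obtain $e_{j+1}=T_{r_j}e_j+g_j$, with

$$\|g_j\|\le C\big(\gamma^{13/12}+e^{-ck^{1.8}}+K\mu^{c_1}\gamma^{1.05}\big)\|v_j\|\le\gamma^{1.05+2c_2}\|v_j\|.$$

By Lemma 3.2(b) and (3.7),

$$\frac{\|e_{j+1}\|}{\|v_{j+1}\|}\le K2^{-j-1}\frac{\|e_0\|}{\|v_0\|}+\frac{2K}{c_0}\gamma^{1.05+2c_2}.$$

This proves the second inequality in (3.8) for $j+1$. For $j+1=N$, the right-hand side is at most $(\gamma')^{1.05+c_2}$ by (3.6). This is the first inequality for the next stage.

*Conclusion.* The duration of a stage is comparable to $k^{-0.1}$. So the total duration $T_*$ is finite, and it tends to zero as $k_0\to\infty$. During stage $n$ we have $T_*-t\gtrsim k^{-0.1}$, since the next stage is still to come.

The supports of $y(t)$ and $f(t)$ lie in a ball of radius $(R+1)/k\lesssim(T_*-t)^{10}$. By (3.1) and scaling,

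$$\|y(t)\|+\|\partial_ty(t)\|+\|f(t)\|\lesssim k^{-1/2}\lesssim(T_*-t)^5.$$

This gives (3.5) for large $k_0$. The field $y$ vanishes near the endpoints of each period. Extended by zero, it has the stated regularity and solves (1.1) on $[0,T]$.

By (3.7) and (3.8), the values of $z$ at the ends of the periods are nonzero and tend to zero. Since $\|z(t)\|$ is nonincreasing, the theorem follows. $\square$

**Corollary 3.6.** *Under Assumption 2.1, the map $y_0\mapsto y(T)$ is injective on $\mathcal H$ for every $f\in L^2(0,T;\mathcal H)$ if and only if $\nu$ is constant.*

*Proof.* For constant $\nu$, differences evolve by the injective operator $e^{-T\nu A/\sigma}$. Otherwise, apply Theorem 3.5. $\square$

**Remark 3.7.** In general, not all pairs of states can be merged. Suppose that two consecutive eigenvalues of $A$ satisfy $\underline\nu\lambda_{l+1}>\overline\nu\lambda_l$. Split $\tilde y-y=z_-+z_+$ into the corresponding low and high parts. The difference solves (2.1) with a symmetric coefficient between $\underline\nu I$ and $\overline\nu I$. Testing with $z_--z_+$ gives the classical cone inequality

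$$\frac\sigma2\frac d{dt}\big(\|z_-\|^2-\|z_+\|^2\big)\ge-\overline\nu\lambda_l\big(\|z_-\|^2-\|z_+\|^2\big).$$

So no current merges two states with $\|z_-(0)\|>\|z_+(0)\|$.

## 4. Optimal control.

We return to the problem of [17] with the terminal cost $\frac{\lambda_T}2\|y_f(T)-y_T\|^2$, where $\lambda_T>0$ and $y_f$ is the state for the control $f$. Its adjoint equation is

$$-\sigma\partial_t\varphi+\operatorname{curl}\big(\mathcal F'(\operatorname{curl}y_f)\operatorname{curl}\varphi\big)=0,\qquad\sigma\varphi(T)=\lambda_T\big(y_f(T)-y_T\big).\tag{4.1}$$

**Theorem 4.1.** *Let Assumption 2.1 hold, let $\nu$ be nonconstant, and let $y_0=0$, $x_0\in\Omega$ and $0<\varepsilon<T$. There are a time $T_1\in(T-\varepsilon,T)$, a control $f\in C([0,T];\mathcal H)$ with $\|f(t)\|\le\varepsilon$, and a target $y_T\in\mathcal H$ with $y_T\ne y_f(T)$, such that*

$$\varphi(t)=0\ \text{ for }t\le T_1,\qquad\varphi(t)\ne0\ \text{ for }t>T_1 .$$

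*The coefficient in (4.1) equals $\mathcal F'(0)$ outside the cone $|x-x_0|<t-T_1$, and it is locally Lipschitz away from $(x_0,T_1)$.*

*Proof.* Repeat the proof of Theorem 3.5 with (3.4) replaced by its linearization. The only change is that Lemma 3.4 is not needed. We obtain a field $y$ with the same bounds and with $T_*<\varepsilon$. We also obtain a solution $z$ of

$$\sigma\partial_tz+\operatorname{curl}\big(\mathcal F'(\operatorname{curl}y)\operatorname{curl}z\big)=0$$

that vanishes exactly for $t\ge T_*$. Put

$$y_f(t)=y(T-t),\qquad f=\sigma\partial_ty_f+\operatorname{curl}\mathcal F(\operatorname{curl}y_f),\qquad\varphi(t)=z(T-t).$$

Then $y_f(0)=y_f(T)=0$, and the bound on $f$ follows as before. The claim holds with $T_1=T-T_*$ and $y_T=-\sigma z(0)/\lambda_T$. $\square$

Along this control, every final state of the linearized system that is produced by a control supported in $\Omega\times(0,T_1)$ is orthogonal to $y_T$. Hence these final states are not dense in $\mathcal H$, although the controls act on the whole domain.

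Moreover, the proviso $\varphi(t)\ne0$ in [17] cannot be removed by a backward uniqueness theorem valid for all admissible controls. Any argument that removes it has to use optimality.

## REFERENCES

[1] G. Alessandrini, L. Rondi, E. Rosset, and S. Vessella. The stability for the Cauchy problem for elliptic equations. *Inverse Problems*, 25:123004, 2009.

[2] H. Ammari and H. Kang. *Polarization and Moment Tensors*. Springer, New York, 2007.

[3] C. Amrouche, C. Bernardi, M. Dauge, and V. Girault. Vector potentials in three-dimensional non-smooth domains. *Math. Methods Appl. Sci.*, 21:823–864, 1998.

[4] H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, Amsterdam, 1973.

[5] A. Carbery, M. Christ, and J. Wright. Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.*, 12:981–1015, 1999.

[6] D. Del Santo and M. Prizzi. Backward uniqueness for parabolic operators whose coefficients are non-Lipschitz continuous in time. *J. Math. Pures Appl.*, 84:471–491, 2005.

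[7] L. Escauriaza, G. Seregin, and V. Šverák. Backward uniqueness for parabolic equations. *Arch. Ration. Mech. Anal.*, 169:147–157, 2003.

[8] A. Kostianko and S. Zelik. Inertial manifolds for 1D reaction-diffusion-advection systems. Part II: periodic boundary conditions. arXiv:1702.08559.

[9] S. Krymskii, A. Logunov, and F. Pagano. Eigenfunctions with double exponential rate of localization. arXiv:2501.15354.

[10] I. Kukavica and Q. Xu. Quantitative parabolic decay with bounded drift. arXiv:2610.02685.

[11] G. Lebeau and L. Robbiano. Contrôle exact de l'équation de la chaleur. *Comm. Partial Differential Equations*, 20:335–356, 1995.

[12] J.-L. Lions and B. Malgrange. Sur l'unicité rétrograde dans les problèmes mixtes paraboliques. *Math. Scand.*, 8:277–286, 1960.

[13] N. Mandache. On a counterexample concerning unique continuation for elliptic equations in divergence form. *Math. Phys. Anal. Geom.*, 1:273–292, 1998.

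[14] K. Miller. Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with Hölder continuous coefficients. *Arch. Rational Mech. Anal.*, 54:105–117, 1974.

[15] C. Mooney. Singularities of complex-valued solutions to linear parabolic equations. arXiv:1805.02419.

[16] A. I. Neishtadt. The separation of motions in systems with rapidly rotating phase. *J. Appl. Math. Mech.*, 48:133–139, 1984.

[17] S. Nicaise and F. Tröltzsch. Optimal control of some quasilinear Maxwell equations of parabolic type. *Discrete Contin. Dyn. Syst. Ser. S*, 10:1375–1391, 2017.

[18] J. von Neumann and E. Wigner. Über merkwürdige diskrete Eigenwerte. *Phys. Z.*, 30:465–467, 1929.
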